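# The sharp exact penalty threshold for optimization with nonnegative orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function over the nonnegative $n\times k$ matrices with orthonormal columns. Jiang, Meng, Wen and Chen proposed a smooth penalty model that keeps the columns nonnegative and of unit length and penalizes their overlap. Their exactness theorem needs a positive gap between optimal and nonoptimal sign patterns, a penalty parameter inversely proportional to this gap, and the global solution of a second problem. For objectives with a Lipschitz gradient, we remove all three requirements and determine the best possible threshold for every $n$ and $k$. After normalization, it is an explicit number between $1$ and $1+(\sqrt3-1)/\sqrt2\approx1.518$. The proof rests on a Lipschitz error bound, with the optimal constant, for the convex hull of the feasible set. It gives an $O(nk^2)$ rounding procedure that never increases the penalty function above the threshold. We also determine the exact penalty exponents for objectives with a Hölder gradient, and describe the local minimizers of the smooth model.

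## 1. Introduction

The subject of this paper is the problem
$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathcal S_+:=\{X\in\mathbb R^{n\times k}:X^\top X=I_k,\ X\ge0\},\tag{1.1}$$
where $2\le k\le n$ and $f$ is continuously differentiable. Let $\mathcal{OB}_+$ be the set of nonnegative $n\times k$ matrices with unit columns. Fix $V\in\mathbb R^{k\times r}$ such that $\|V\|_F=1$ and $VV^\top$ has positive entries. For $q>0$, the function $\zeta_q(X):=\|XV\|_F^q-1$ is nonnegative on $\mathcal{OB}_+$ and vanishes there exactly on $\mathcal S_+$. Jiang, Meng, Wen and Chen [3] introduced the penalty models
$$\min_{X\in\mathcal{OB}_+}\ f(X)+\sigma(\zeta_q(X)+\epsilon)^p,\qquad \sigma,p,q>0,\ \epsilon\ge0.\tag{1.2}$$
All their computations use the smooth model
$$\min_{X\in\mathcal{OB}_+}\ P_\sigma(X):=f(X)+\sigma\zeta_2(X).\tag{1.3}$$
We call a model *exact* if it has the same global minimizers as (1.1). Our aim is to find how large $\sigma$ must be for (1.3) to be exact.

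### 1.1. Applications

Three instances from [3] will illustrate the results. The first is projection onto $\mathcal S_+$, where $f(X)=\|X-B\|_F^2$. The second is trace minimization, where $f(X)=\operatorname{tr}(X^\top WX)$ and $W$ is symmetric. The choice $W=-AA^\top$ covers nonnegative principal component analysis and orthogonal nonnegative matrix factorization (ONMF). The third is the K-indicators model, which minimizes $\|UQ-X\|_F^2$ over $X\in\mathcal S_+$ and orthogonal $Q$, where $U^\top U=I_k$. As in the experiments of [3], we omit its constraint that no row vanishes.

### 1.2. Related works

The main theorem of [3] (Theorem 3.1 there) is derived from the error bound
$$\operatorname{dist}(X,\mathcal S_+)^2\le 2k\,\zeta_2(X)/\underline\omega\quad(X\in\mathcal{OB}_+),\qquad \underline\omega:=\min_{j,l}[VV^\top]_{jl}.$$
Let $f^*$ be the optimal value of (1.1) and $L_f$ a Lipschitz constant of $f$. Let $\chi_f$ be the infimum of $f-f^*$ over the feasible matrices whose sign pattern is not that of a global minimizer. For (1.3), the theorem assumes
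$$\chi_f>0\qquad\text{and}\qquad\sigma>\frac{2kL_f^2}{\underline\omega\,\chi_f}.\tag{1.4}$$
It concludes that a global minimizer of (1.3) rounds to an optimal sign pattern. A solution of (1.1) is then obtained by minimizing $f$ globally on that pattern. The threshold in [3] is free of $\chi_f$ only for the nonsmooth models with $p\le1/2$ and $\epsilon=0$.

Chen, He and Zhang [2] proved square-root error bounds on all of $\mathbb R^{n\times k}$ and showed that the exponent $1/2$ is optimal when $1<k<n$. They obtained nonsmooth exact penalties for Lipschitz objectives. Liu et al. [4] proved a Lipschitz error bound with a nonsmooth residual, and noted that no description of $\operatorname{conv}\mathcal S_+$ is known. Qian, Pan and Xiao [7] penalized nonnegativity on the Stiefel manifold. Their smooth penalties are globally exact if $f$ satisfies a second-order calmness condition and no global minimizer has a zero row. Wang, Liu and Chen [8] review these models and give a feasible method for finding stationary points.

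Two qualitative results are closest to ours. For twice continuously differentiable $f$ and $p\le1$, [3, Theorem 4.5] shows that the penalty algorithm of [3] terminates finitely when its subproblems are solved to weak second-order stationarity. That proof uses compactness and gives no bound on $\sigma$. For a variant of ONMF without unit-norm constraints, Wang et al. [9, Theorem 1] show that local minimizers of a smooth overlap penalty are feasible beyond some finite parameter.

### 1.3. Our contribution

For $f$ with a Lipschitz gradient, we prove that (1.3) is exact whenever
$$\sigma>\frac{\kappa_{n,k}M_f}{2\omega},\qquad \omega:=\min_{j\ne l}[VV^\top]_{jl}.$$
Here $M_f$ is at most the Lipschitz constant of $\nabla f$ plus the largest column norm of $\nabla f$, and $\kappa_{n,k}\in(1,1.52)$ is explicit. No gap, nondegeneracy condition or postprocessing is needed. The constant cannot be lowered for any $n$, $k$ and $V$. Approximate minimizers of (1.3) can be rounded in polynomial time with no loss of accuracy.

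Our smoothness hypothesis is stronger than that of [3, Theorem 3.1], and it cannot be relaxed to a Hölder gradient. For $n>k$ and $\epsilon=0$, we show that (1.2) is exact for large $\sigma$, for every $f$ with an $\alpha$-Hölder gradient, if and only if $p\le(1+\alpha)/2$. Finally, above a second sharp threshold, two columns of a local minimizer of (1.3) can overlap only by being the same coordinate vector.

Several ingredients come from earlier work. Linear majorization on a set of constant norm is standard and is used for (1.1) in [8]. Perturbing two columns in a common row is the idea behind [3, Theorem 4.5], and we replace that infinitesimal perturbation by a finite move. The resulting procedure is in the spirit of pipage rounding [1].

### 1.4. Organization

Section 2 reduces the question to linear objectives and defines $\kappa_{n,k}$. Section 3 contains the error bound and the exact penalty theorems. Local minimizers are treated in Section 4, and Section 5 concludes.

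### 1.5. Notations

We write $x_j$ for the $j$-th column of $X$, $e_i$ for the $i$-th coordinate vector, $\mathbf e$ for the all-one vector, and $z_+$ for the positive part of $z$. We put
$$\|C\|_{2,\infty}:=\max_j\|c_j\|,\qquad \psi(X):=\sum_{j<l}x_j^\top x_l.$$
A column of $X\in\mathcal{OB}_+$ is *spread* if it is not a coordinate vector.

## 2. Reduction to linear objectives

Except in Section 3.3, we work under the following hypothesis. It holds whenever $\nabla f$ is $L$-Lipschitz on $\operatorname{conv}\mathcal{OB}_+$.

**Assumption 2.1.** There is $L\in\mathbb R$ such that, for all $X,Y\in\mathcal{OB}_+$,
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_F^2.$$

Fix such an $L$, taking $L=0$ when $f$ is linear, and define
$$C(X):=LX-\nabla f(X),\qquad M_f:=\max_{X\in\mathcal{OB}_+}\|C(X)\|_{2,\infty}.$$
All matrices in $\mathcal{OB}_+$ have the same norm, so $\frac12\|Y-X\|_F^2=\langle X,X-Y\rangle$. Hence
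$$f(Y)\le f(X)+\langle C(X),X-Y\rangle\qquad(X,Y\in\mathcal{OB}_+).\tag{2.1}$$
Since $\operatorname{tr}(VV^\top)=1$, we also have
$$\zeta_2(X)=2\sum_{j<l}[VV^\top]_{jl}\,x_j^\top x_l\ \ge\ 2\omega\,\psi(X)\qquad(X\in\mathcal{OB}_+).\tag{2.2}$$
The task is therefore to find $Y\in\mathcal S_+$ for which $\langle C,X-Y\rangle$ is bounded by a multiple of $\psi(X)$.

We now define the constant in this bound. For $\eta,w\in[0,1]$, let
$$\varphi_\eta(w):=(\sqrt{1-w}-\eta)_+^2.$$
This function is continuous, and its derivative for $w<1$ is $-(1-\eta/\sqrt{1-w})_+$. It is thus convex and nonincreasing in $w$. If $k\ge3$, let $m_1,\dots,m_{k-2}$ be positive integers that sum to $n-1$ and differ by at most one. Put
$$\Gamma(\eta):=\begin{cases}(n-1)(1-\eta)^2,&k=2,\\ \sum_{l=1}^{k-2}m_l\,\varphi_\eta(1/m_l),&k\ge3,\end{cases}$$
and
$$\kappa=\kappa_{n,k}:=\max\{1+\xi-\eta:\ \xi\ge0,\ 0\le\eta\le1,\ \xi^2+\Gamma(\eta)\le1\}.\tag{2.3}$$

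**Lemma 2.2.**

(i) We have
$$1<\sqrt{\frac n{n-1}}\le\kappa\le1+\frac{\sqrt n-\sqrt{n-k+1}}{\sqrt{n-1}}.$$
The last inequality is an equality if $k=2$ or if $k-2$ divides $n-1$.

(ii) We have $\kappa\le1+(\sqrt3-1)/\sqrt2$, with equality if $n=k\ge3$.

(iii) Let $w\in[0,1]^{n-1}$. Suppose that its support is a disjoint union of at most $k-2$ sets, on each of which $w$ sums to $1$. Then $\sum_i\varphi_\eta(w_i)\ge\Gamma(\eta)$ for all $\eta\in[0,1]$.

*Proof.* Let $N\ge1$ and $N^{-1/2}\le h\le1$. If $\Gamma(\eta)$ is replaced by $N(h-\eta)_+^2$ in (2.3), the maximum becomes
$$1-h+\sqrt{1+1/N}.\tag{2.4}$$
Indeed, the Cauchy–Schwarz inequality gives $\xi+(h-\eta)_+\le\sqrt{1+1/N}$. Equality holds at $\xi=\sqrt{N/(N+1)}$ and $h-\eta=1/\sqrt{N(N+1)}$.

(i) Convexity and monotonicity of $\varphi_\eta$ give
$$(n-1)\,\varphi_\eta\Big(\frac{k-2}{n-1}\Big)\le\Gamma(\eta)\le(n-1)(1-\eta)^2,$$
with equality on the left in the stated cases. Apply (2.4) with $N=n-1$, once with $h=\sqrt{(n-k+1)/(n-1)}$ and once with $h=1$.

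(ii) For $k=2$, part (i) gives $\kappa\le\sqrt2$. Let $k\ge3$. The function $m\mapsto m\varphi_\eta(1/m)$ is nondecreasing, so $\kappa_{n,k}\le\kappa_{k,k}$. When $n=k$, one $m_l$ equals $2$ and the others equal $1$. Then (2.4) applies with $N=2$ and $h=1/\sqrt2$.

(iii) If $k=2$, then $w=0$ and equality holds. Let $k\ge3$. Add the indices with $w_i=0$ to one of the sets, or put them in a single set if $w=0$. Split sets until exactly $k-2$ nonempty sets remain. Each has total weight at most $1$, so by Jensen's inequality a set of size $m$ contributes at least $m\varphi_\eta(1/m)$. This expression is the perspective of a convex function, so it is convex in $m$. Its sum over $k-2$ positive integers with total $n-1$ is therefore smallest when they differ by at most one. ∎

## 3. A sharp exact penalty theorem

The following theorem is our main result. Procedure 1 is given in Section 3.1.

**Theorem 3.1.** Let Assumption 2.1 hold, and set
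$$\sigma^*:=\frac{\kappa_{n,k}M_f}{2\omega}.$$

(i) For every $X\in\mathcal{OB}_+$, Procedure 1 with input $(X,C(X))$ returns $X^{\mathsf R}\in\mathcal S_+$ with
$$f(X^{\mathsf R})\le f(X)+\sigma^*\zeta_2(X).$$

(ii) If $\sigma\ge\sigma^*$, the optimal value of (1.3) is $f^*$, and
$$f(X^{\mathsf R})-f^*+(\sigma-\sigma^*)\zeta_2(X)\le P_\sigma(X)-f^*\qquad(X\in\mathcal{OB}_+).\tag{3.1}$$
If $\sigma>\sigma^*$, problems (1.1) and (1.3) have the same global minimizers.

(iii) For all $n\ge k\ge2$, all admissible $V$ and all $M>0$, there is a linear $f$ with $M_f=M$ such that, for every $\sigma<\sigma^*$, no global minimizer of (1.3) lies in $\mathcal S_+$.

We establish the underlying error bound in Section 3.1 and deduce the theorem in Section 3.2. The full family (1.2) is treated in Section 3.3.

### 3.1. Error bound for the convex hull of $\mathcal S_+$

If two columns overlap, then either one of them is spread or both are the same coordinate vector. We remove these two kinds of overlap by different moves.

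A spread column with a positive $i$-th entry can be written uniquely as $\sin s\,e_i+\cos s\,u$. Here $s\in(0,\pi/2)$, and $u\ge0$ is a unit vector with $u_i=0$. Letting $s$ range over $[0,\pi/2]$ traces the *arc* of this column in row $i$.

Suppose that $X_{ij}X_{il}>0$, where $j\ne l$ and $x_j$ is spread. Let $\mathcal A(X;i,j,l)\subset\mathcal{OB}_+$ be the set obtained by moving $x_j$ along its arc and, if $x_l$ is spread, moving $x_l$ along its arc. This set is parametrized by an interval or a square, and $X$ is an interior point. The support of every boundary point is a proper subset of the support of $X$.

**Lemma 3.2.** In this setting, let $\|C\|_{2,\infty}\le1$ and
$$F(Z):=\langle C,Z\rangle-\sum_{m<m'}\tau_{mm'}\,z_m^\top z_{m'},\tag{3.2}$$
where $\tau_{mm'}=\tau_{m'm}>1$.

(i) Every maximizer of $F$ on $\mathcal A(X;i,j,l)$ is a boundary point.

(ii) If $\tau_{jl}\ge\sqrt5/2$, then $X$ is not a local maximizer of $F$ on $\mathcal A(X;i,j,l)$.

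*Proof.* All interior points generate the same set $\mathcal A$. For (i), it thus suffices to show that $X$ is not a maximizer. Put $\tau=\tau_{jl}$, and suppose that $X$ is a local maximizer on $\mathcal A$. We use the following consequence of the first- and second-derivative tests:
$$\text{at an interior local maximizer of }g_1\sin s+g_2\cos s,\quad g=\lambda(\sin s,\cos s)\ \text{ with }\lambda\ge0.\tag{3.3}$$

*Case I: $x_l=e_i$.* Up to a constant, $F=g_1\sin s+g_2\cos s$ on $\mathcal A$, where
$$g_1=C_{ij}-\sum_{m\ne j}\tau_{jm}X_{im}\le1-\tau<0.$$
This contradicts (3.3) and proves both assertions.

*Case II: $x_l$ is spread.* Write $x_j=ae_i+\bar au$ and $x_l=be_i+\bar bv$, where $(a,\bar a)=(\sin s,\cos s)$ and $(b,\bar b)=(\sin t,\cos t)$. By symmetry, assume $a\ge b$. Put $\gamma=u^\top v\ge0$. Up to a constant, $F$ on $\mathcal A$ equals
$$\Phi(s,t)=g_1\sin s+g_2\cos s+g_1'\sin t+g_2'\cos t-\tau(\sin s\sin t+\gamma\cos s\cos t).$$
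The fixed columns contribute nonpositive terms to the coefficients. Thus $g\le(c_j^\top e_i,\,c_j^\top u)$ componentwise. Since $e_i$ and $u$ are orthonormal, $\|g_+\|\le1$. Likewise $\|g'_+\|\le1$.

By (3.3), there are $\lambda,\mu\ge0$ with
$$g=\lambda(a,\bar a)+\tau(b,\gamma\bar b),\qquad g'=\mu(b,\bar b)+\tau(a,\gamma\bar a).\tag{3.4}$$
All terms here are nonnegative. Dropping those that contain $\gamma$ and taking norms, we get
$$\lambda^2+2\tau\lambda ab+\tau^2b^2\le1,\qquad R^2:=\mu^2+2\tau\mu ab+\tau^2a^2\le1,\tag{3.5}$$
where $R>0$.

We first prove (ii). At $X$ we have $\Phi_{ss}=-\lambda$, $\Phi_{tt}=-\mu$ and $\Phi_{st}=-\tau(\bar a\bar b+\gamma ab)$. Local maximality therefore requires $\lambda\mu\ge\tau^2\bar a^2\bar b^2$. If $\tau^2\ge5/4$, then (3.5) and the inequality $\sqrt z\le z+\frac14$ give
$$\lambda\le1-\tau ab<\bar b^2,\qquad \mu\le\sqrt{1-\tau^2a^2}\le\tfrac54-\tau^2a^2\le\tau^2\bar a^2.$$
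So $\lambda\mu<\tau^2\bar a^2\bar b^2$, a contradiction.

For (i), we exhibit a better point. By (3.4), moving to another point of $\mathcal A$ with coordinates $(a',\bar a')$ and $(b',\bar b')$ changes $\Phi$ by
$$\Delta=-\lambda(1-aa'-\bar a\bar a')-\mu(1-bb'-\bar b\bar b')-\tau\big[(a'-a)(b'-b)+\gamma(\bar a'-\bar a)(\bar b'-\bar b)\big].$$
Choose $(a',\bar a')=(0,1)$ and $(b',\bar b')=(\mu b+\tau a,\ \mu\bar b)/R$. Since $R\ge\mu$, we have $\bar b'\le\bar b$, so the term containing $\gamma$ contributes nonnegatively. With $S:=\mu+\tau ab$, this gives
$$\Delta\ge R-S-\lambda(1-\bar a).\tag{3.6}$$

To bound $R-S$, note that $R^2-S^2=\tau^2a^2\bar b^2$. Hence $S^2\le1-a^2\bar b^2=\bar a^2+a^2b^2$. We also have $2\bar a+a^4\ge2\bar a^2+(1-\bar a^2)^2\ge1$. Together with $a\ge b$, this yields
$$(\bar a+a^3b)^2\ge\bar a^2+a^2b^2(2\bar a+a^4)\ge S^2.$$
As $R\le1$ and $\tau>1$, it follows that
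$$R-S=\frac{\tau^2a^2\bar b^2}{R+S}>\frac{a^2\bar b^2}{1+\bar a+a^3b}.\tag{3.7}$$

To bound $\lambda(1-\bar a)$, put $\rho=\sqrt{1-\bar a^2b^2}$. The first inequality of (3.5) implies $(\lambda+ab)^2\le\rho^2$, so $\lambda\le\rho-ab=\bar b^2/(\rho+ab)$. Moreover $\rho\ge\rho^2\ge1-\bar a^2ab$, so $\rho+ab\ge1+a^3b$. Using $1-\bar a=a^2/(1+\bar a)$, we obtain
$$\lambda(1-\bar a)\le\frac{a^2\bar b^2}{(1+\bar a)(1+a^3b)}\le\frac{a^2\bar b^2}{1+\bar a+a^3b}.\tag{3.8}$$
By (3.6)–(3.8), $\Delta>0$. Thus $X$ is not a maximizer. ∎

We call $X\in\mathcal{OB}_+$ *separated* if any two of its columns are orthogonal or equal to the same coordinate vector. The next lemma bounds the cost of moving a repeated coordinate column to another row.

**Lemma 3.3.** Let $\|C\|_{2,\infty}\le1$, and let $X$ be separated with $x_j=x_{j'}=e_{i_0}$ for some $j\ne j'$. Put $w_i=\max_lX_{il}^2$, $I=\{i:w_i<1\}$ and
$$\delta_i:=C_{i_0j}-C_{ij}+1-\sqrt{1-w_i}\qquad(i\in I).$$
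Then $I\ne\emptyset$ and $\min_{i\in I}\delta_i\le\kappa$.

*Proof.* There are at most $k-2$ distinct columns other than $e_{i_0}$. Their supports are disjoint and avoid $i_0$. So $(w_i)_{i\ne i_0}$ satisfies the hypothesis of Lemma 2.2(iii), and
$$\sum_{i\in I}(1-w_i)=\sum_{i\ne i_0}(1-w_i)\ge n-k+1\ge1.\tag{3.9}$$
In particular, $I\ne\emptyset$.

Let $\delta=\min_{i\in I}\delta_i$. Since $\kappa>1$, we may assume $\delta>1$. Put $\xi=C_{i_0j}$ and $\eta=1+\xi-\delta$. Then $\eta<\xi\le1$, and
$$-C_{ij}\ge\sqrt{1-w_i}-\eta\qquad(i\in I).$$
If $\eta<0$, this and (3.9) give $\|c_j\|^2>1$, which is false. Hence $0\le\eta<\xi\le1$. Since $\varphi_\eta(1)=0$, Lemma 2.2(iii) yields
$$1\ge\|c_j\|^2\ge\xi^2+\sum_{i\ne i_0}\varphi_\eta(w_i)\ge\xi^2+\Gamma(\eta).$$
So $(\xi,\eta)$ is feasible in (2.3), and $\delta=1+\xi-\eta\le\kappa$. ∎

The two moves combine into a rounding procedure.

> **Procedure 1** (rounding $X\in\mathcal{OB}_+$ along $C\in\mathbb R^{n\times k}$).
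>
> *Initialization.* If $C\ne0$, divide $C$ by $\|C\|_{2,\infty}$. Let $F(Z)=\langle C,Z\rangle-\kappa\psi(Z)$.
>
> **S1.** While a spread column $x_j$ and another column $x_l$ are both positive in some row $i$, replace $X$ by a maximizer of $F$ on $\mathcal A(X;i,j,l)$.
>
> **S2.** For each spread column $x_j$, let $d$ equal $c_j$ on the support of $x_j$ and zero elsewhere. If $d_+\ne0$, set $x_j=d_+/\|d_+\|$. Otherwise set $x_j=e_i$, where $i$ maximizes $C_{ij}$ over the support of $x_j$.
>
> **S3.** While $x_j=x_{j'}$ for some $j\ne j'$, choose $i\in I$ minimizing $\delta_i$ in Lemma 3.3. If some column is positive in row $i$, set that entry to zero and renormalize the column. Then set $x_j=e_i$.
>
> Return the current matrix as $X^{\mathsf R}$.

**Theorem 3.4.** For all $X\in\mathcal{OB}_+$ and $C\in\mathbb R^{n\times k}$, Procedure 1 returns $X^{\mathsf R}\in\mathcal S_+$ with
$$\langle C,X-X^{\mathsf R}\rangle\le\kappa\,\|C\|_{2,\infty}\,\psi(X).\tag{3.10}$$
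It can be implemented with $O(nk^2)$ arithmetic operations, comparisons and square roots. Moreover,
$$\min_{Z\in\operatorname{conv}\mathcal S_+}\ \sum_{j=1}^k\|x_j-z_j\|\le\kappa\,\psi(X).\tag{3.11}$$

*Proof.* We show that the procedure ends in $\mathcal S_+$ and never decreases $F$. Since $\psi(X^{\mathsf R})=0$, undoing the normalization of $C$ then gives (3.10).

By Lemma 3.2(i) and $\kappa>1$, each step of S1 strictly shrinks the support. No step decreases $F$. So S1 stops after at most $nk$ steps, at a separated matrix.

Step S2 maximizes $c_j^\top x$ over the nonnegative unit vectors supported within the support of $x_j$. When $d_+=0$, this holds because the entries of such a vector sum to at least $1$. The column stays orthogonal to all the others, so $F$ does not decrease. After S2 the following property holds:

$(*)$ $X$ is separated, and each spread column $x_l$ satisfies $c_l=\lambda_lx_l$ on its support, for some $\lambda_l\in(0,1]$.

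Consider a step of S3 that starts from $(*)$. The chosen row $i$ is either zero or has exactly one positive entry, which lies in a spread column $x_l$. Deleting that entry and renormalizing changes $c_l^\top x_l$ from $\lambda_l$ to $\lambda_l\sqrt{1-w_i}$. So the whole step decreases $\langle C,X\rangle$ by at most $\delta_i\le\kappa$. The new column $e_i$ is orthogonal to all the others, so $\psi$ decreases by at least $1$. Hence $F$ does not decrease. Property $(*)$ is preserved, and the number of distinct columns grows by one. Thus S3 stops after at most $k-1$ steps, at a point of $\mathcal S_+$.

For the operation count, S2 and S3 cost $O(nk)$ in total. In S1, process the rows in order. A finished row stays finished, because supports only shrink. Store each column as a vector times a scalar, and maintain $X^\top X$ and the numbers $c_j^\top x_j$. Initializing these costs $O(nk^2)$. They give the coefficients of $F$ on $\mathcal A$ in $O(k)$ operations.

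By Lemma 3.2(i), it suffices to examine two endpoints or four sides. On each side, a function $g_1\sin s+g_2\cos s$ is maximized in closed form. A step rescales at most two columns and resets their $i$-th entries, so the stored data are updated in $O(k)$ operations. Collapsing a column to $e_i$ costs $O(n)$ and happens at most once per column. The total is $O(nk^2)$.

Finally, $\|\cdot\|_{2,\infty}$ is dual to the sum of the column norms. By the minimax theorem, the left side of (3.11) equals
$$\max_{\|C\|_{2,\infty}\le1}\ \min_{Y\in\mathcal S_+}\langle C,X-Y\rangle.$$
So (3.11) follows from (3.10). ∎

For $n>k$, the distance to $\mathcal S_+$ itself can be of order $\sqrt{\psi(X)}$ [2, 3]. Passing to the convex hull is what makes the bound linear in $\psi$. The constant in (3.10) and (3.11) is optimal for all $n\ge k\ge2$, as we now show.

**Example 3.1.** Let $(\xi,\eta)$ attain the maximum in (2.3), so that $\xi^2+\Gamma(\eta)=1$. If $k\ge3$, partition $\{2,\dots,n\}$ into blocks $B_3,\dots,B_k$ of sizes $m_1,\dots,m_{k-2}$, and put $h_i=\sqrt{1-1/|B_l|}$ for $i\in B_l$. If $k=2$, put $h_i=1$ for $i\ge2$. Define $\hat X$ and $\hat C$ by
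$$\hat x_1=\hat x_2=e_1,\qquad \hat c_1=\hat c_2=\xi e_1-\sum_{i\ge2}(h_i-\eta)_+e_i,\qquad \hat x_l=\hat c_l=|B_l|^{-1/2}\sum_{i\in B_l}e_i\quad(l\ge3).$$
Then $\|\hat C\|_{2,\infty}=1$, $\psi(\hat X)=1$ and $\langle\hat C,\hat X\rangle=2\xi+k-2$.

Let $Y\in\mathcal S_+$. By symmetry, assume $Y_{12}=0$. Choose $i$ in the support of $y_2$ with $h_i$ smallest. The entries of $y_2$ sum to at least $1$, so
$$\hat c_2^\top y_2\le-(h_i-\eta)_+\le\eta-h_i.$$
Also $\hat c_1^\top y_1\le\xi$. If $i\in B_l$, then $Y_{il}=0$, and so $\hat c_l^\top y_l\le h_i$. Therefore $\sum_{l\ge3}\hat c_l^\top y_l\le k-3+h_i$, which also holds for $k=2$. Adding these bounds gives
$$\langle\hat C,\hat X-Y\rangle\ge1+\xi-\eta=\kappa\qquad\text{for all }Y\in\mathcal S_+.\tag{3.12}$$

### 3.2. The smooth penalty model

*Proof of Theorem 3.1.* (i) By (2.1), (3.10) and (2.2),
$$f(X^{\mathsf R})-f(X)\le\langle C(X),X-X^{\mathsf R}\rangle\le\kappa M_f\psi(X)\le\sigma^*\zeta_2(X).$$

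(ii) Inequality (3.1) restates (i). For $\sigma\ge\sigma^*$ its left side is nonnegative, and $P_\sigma=f$ on $\mathcal S_+$. So the optimal value of (1.3) is $f^*$, and every solution of (1.1) solves (1.3). If $\sigma>\sigma^*$ and $P_\sigma(X)=f^*$, then (3.1) forces $\zeta_2(X)=0$. Thus $X$ solves (1.1).

(iii) After relabeling the columns, assume $[VV^\top]_{12}=\omega$. Take $f(X)=-M\langle\hat C,X\rangle$. Then $M_f=M$ and $\zeta_2(\hat X)=2\omega$. For $\sigma<\sigma^*$, (3.12) gives
$$P_\sigma(\hat X)\le f^*-\kappa M+2\sigma\omega<f^*.$$
So no point of $\mathcal S_+$ minimizes $P_\sigma$. ∎

**Remark 3.5.** Take $V=\mathbf e/\sqrt k$, as in the experiments of [3]. Then $\omega=1/k$ and $\sigma^*\le0.76\,kM_f$. For the problems of Section 1.1, the following conditions ensure exactness.

- For projection, $L=2$ and $C(X)=2B$. It suffices that $\sigma>k\kappa\|B\|_{2,\infty}$.
- For trace minimization, $L=2\lambda_{\max}(W)$ and $C(X)=2(\lambda_{\max}(W)I-W)X$. It suffices that $\sigma>k\kappa(\lambda_{\max}(W)-\lambda_{\min}(W))$. For ONMF in trace form, $\sigma>k\kappa\|A\|_2^2$ is enough.
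- For the K-indicators model, fixing $Q$ gives a projection problem with $\|UQ\|_{2,\infty}=1$. It suffices that $\sigma>k\kappa$, whatever the data.

**Remark 3.6.** Condition (1.4) fails whenever (1.1) has a unique solution $X^*$ with a zero row $i$. Indeed, replacing $x_1^*$ by $\cos t\,x_1^*+\sin t\,e_i$ gives a nonoptimal sign pattern, and the objective tends to $f^*$ as $t\downarrow0$. So $\chi_f=0$. Theorem 3.1 covers these problems too.

### 3.3. The general penalty model

For (1.2), define $\bar p=p$ if $\epsilon=0$, and $\bar p=1$ if $\epsilon>0$. For $\alpha\in(0,1]$, let $\mathcal F_\alpha$ be the class of continuously differentiable functions whose gradient is $\alpha$-Hölder on $\operatorname{conv}\mathcal{OB}_+$.

**Theorem 3.7.**

(i) If $\bar p\le(1+\alpha)/2$, then for every $f\in\mathcal F_\alpha$, model (1.2) is exact for all sufficiently large $\sigma$.

(ii) If $\bar p>(1+\alpha)/2$ and $n>k$, there is $f\in\mathcal F_\alpha$ such that, for every $\sigma>0$, no global minimizer of (1.2) lies in $\mathcal S_+$.

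*Proof.* Up to the constant $\sigma\epsilon^p$, the objective of (1.2) is $f(X)+\sigma\Psi(\zeta_2(X))$, where
$$\Psi(z)=\big((1+z)^{q/2}-1+\epsilon\big)^p-\epsilon^p.$$
On $\mathcal{OB}_+$ we have $0\le\zeta_2\le k-1$. The ratio $\Psi(z)/z^{\bar p}$ extends to a positive continuous function on $[0,k-1]$. Let $\nu_1$ and $\nu_2$ be its minimum and maximum.

(i) Let $H$ be the Hölder constant of $\nabla f$. Put $G=\max_{X\in\mathcal{OB}_+}\|\nabla f(X)\|_{2,\infty}$ and $\theta=(1+\alpha)/2$. For $X,Y\in\mathcal{OB}_+$,
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac H{2\theta}\|Y-X\|_F^{2\theta}.$$
As in [5], we majorize the last term by a quadratic. Fix $X\notin\mathcal S_+$, and put $T=2\kappa\psi(X)$ and $\beta=HT^{\theta-1}$. Concavity of $z\mapsto z^\theta$ gives
$$\tfrac H{2\theta}\|Y-X\|_F^{2\theta}\le\tfrac H{2\theta}T^\theta+\tfrac\beta2\big(\|Y-X\|_F^2-T\big).$$
Let $Y$ be the output of Procedure 1 with input $(X,\beta X-\nabla f(X))$. By (3.10),
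$$\langle\nabla f(X),Y-X\rangle+\tfrac\beta2\|Y-X\|_F^2\le\kappa(G+\beta)\psi(X)=\tfrac12(G+\beta)T.$$
These three inequalities and $T\le\kappa\zeta_2(X)/\omega$ yield
$$f^*\le f(Y)\le f(X)+\tfrac G2T+\tfrac H{2\theta}T^\theta\le f(X)+K\zeta_2(X)^{\bar p},$$
where
$$K=\frac{\kappa G}{2\omega}(k-1)^{1-\bar p}+\frac H{2\theta}\Big(\frac\kappa\omega\Big)^\theta(k-1)^{\theta-\bar p}.$$
If $\sigma>K/\nu_1$, then $f(X)+\sigma\Psi(\zeta_2(X))>f^*$ for every $X\in\mathcal{OB}_+\setminus\mathcal S_+$. This proves exactness.

(ii) Take
$$f(X)=|X_{n1}-X_{n2}|^{1+\alpha}-|X_{n1}+X_{n2}|^{1+\alpha}.$$
This function belongs to $\mathcal F_\alpha$. It vanishes on $\mathcal S_+$, where $X_{n1}X_{n2}=0$. For $t\in(0,1)$, let $X^t$ have columns $\sqrt{1-t^2}\,e_j+te_n$ for $j=1,2$, and $e_j$ for $3\le j\le k$. Then
$$f(X^t)+\sigma\Psi(\zeta_2(X^t))\le-(2t)^{1+\alpha}+\sigma\nu_2\big(2[VV^\top]_{12}\,t^2\big)^{\bar p}.$$
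Since $2\bar p>1+\alpha$, the right side is negative for small $t$. ∎

## 4. Local minimizers of the penalty model

Algorithms for (1.3) cannot in general be expected to find global minimizers. Lemma 3.2(ii) gives the following information about local ones.

**Theorem 4.1.** Let Assumption 2.1 hold, and let $\sigma>0$ satisfy
$$\sigma\ge\frac{\sqrt5}2\cdot\frac{M_f}{2\omega}.$$
Then every local minimizer $X$ of (1.3) is separated. In particular, if $\zeta_2(X)<2\omega$, then $X$ lies in $\mathcal S_+$ and is a local minimizer of (1.1).

*Proof.* Put $M=4\sigma\omega/\sqrt5$, so that $M>0$ and $M\ge M_f$. For $Z\in\mathcal{OB}_+$ near $X$, (2.1) gives
$$P_\sigma(X)\le P_\sigma(Z)\le f(X)+\langle C(X),X-Z\rangle+\sigma\zeta_2(Z).$$
Thus $X$ is a local maximizer of (3.2) with $C=C(X)/M$ and $\tau_{jl}=2\sigma[VV^\top]_{jl}/M\ge\sqrt5/2$. By Lemma 3.2(ii), no spread column overlaps another column, so $X$ is separated. By (2.2), a separated matrix outside $\mathcal S_+$ has $\zeta_2\ge2\omega$. The last assertion follows because $P_\sigma=f$ on $\mathcal S_+$. ∎

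The next two examples show that the constant $\sqrt5/2$ is optimal and that repeated coordinate columns cannot be excluded. Both use the second-order sufficient condition [6, Theorem 12.6]: a KKT point is a strict local minimizer if the Hessian of the Lagrangian is positive on all nonzero critical directions.

**Example 4.1.** Let $n>k$, $V=\mathbf e/\sqrt k$ and $\tau:=2\sigma\omega\in(1,\sqrt5/2)$, so that $\sigma\zeta_2=\tau\psi$. Put $a=\sqrt3/(2\tau)$, take a small $b>0$, and let $\bar a=\sqrt{1-a^2}$ and $\bar b=\sqrt{1-b^2}$. Define
$$x_1=\bar ae_1+ae_n,\qquad x_2=\bar be_2+be_n,\qquad c_1=\lambda_1x_1+\tau be_n,\qquad c_2=\lambda_2x_2+\tau ae_n,$$
where $\lambda_1,\lambda_2>0$ are chosen so that $\|c_1\|=\|c_2\|=1$. For $j\ge3$, put $x_j=c_j=e_j$ and $\lambda_j=1$. Let $f(Z)=-\langle C,Z\rangle$, so that $M_f=1$. As $b\downarrow0$, we have $\lambda_1\to1$ and $\lambda_2\to1/2$. Hence
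$$\lambda_1\lambda_2-\tau^2\bar a^2\bar b^2\to\tfrac54-\tau^2>0.\tag{4.1}$$

The matrix $X$ is a KKT point of $f+\tau\psi$ on $\mathcal{OB}_+$. The multipliers of the norm constraints are the $\lambda_j$. The multipliers of the nonnegativity constraints are positive at all zero entries that lie in nonzero rows of $X$. So every critical direction has the form $D=D'+D''$, where $D''\ge0$ is supported on the zero rows of $X$ and
$$d_1'=s(\bar ae_n-ae_1),\qquad d_2'=t(\bar be_n-be_2),\qquad d_j'=0\quad(j\ge3).$$
The Hessian form of the Lagrangian satisfies
$$\sum_j\lambda_j\|d_j\|^2+2\tau\sum_{j<l}d_j^\top d_l\ \ge\ \lambda_1s^2+2\tau\bar a\bar b\,st+\lambda_2t^2+\sum_j\lambda_j\|d_j''\|^2.$$
By (4.1), this is positive for $D\ne0$ when $b$ is small. Thus $X$ is a strict local minimizer of (1.3) that is not separated.

**Example 4.2.** Let $f(Z)=\sum_{i\ge2}\sum_jZ_{ij}$ and $X=[e_1,\dots,e_1]$. For every $\sigma>0$, this matrix is a KKT point of (1.3), and the multiplier of every zero entry equals $1$. The critical cone is therefore $\{0\}$. So $X$ is an infeasible strict local minimizer, however large $\sigma$ is.

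## 5. Concluding remarks

For objectives with a Lipschitz gradient, the smooth penalty model of [3] is exact without a gap assumption or postprocessing. Its worst-case threshold is exactly $\kappa_{n,k}M_f/(2\omega)$. Above this threshold, one gradient evaluation and $O(nk^2)$ further operations turn any point of $\mathcal{OB}_+$ into a feasible point whose penalty value is no larger. The threshold is sharp over the class of objectives with a given $M_f$, and a particular objective may need a smaller parameter. We have not determined the best constant for narrower classes such as ONMF.
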